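# Securing the Value at Logarithmic Cost: Optimal Nash Regret in Unknown Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly plays a finite two-player zero-sum game with imperfect information and perfect recall. It knows neither the chance probabilities nor the expected payoffs. Its opponent is arbitrary and knows the game, and each play is disclosed after it ends. We prove that one algorithm keeps its expected payoff over $T$ plays within $O(\log T)$ of $T$ times the value in every such game, with a constant that depends on the game. We assume no uniqueness, non-degeneracy or reachability, and no knowledge of any gap. Previous general guarantees for these games were of order $\sqrt T$, while polylogarithmic bounds were known for matrix games. Our result covers finite episodic Markov games and their partially observable versions. We also show that the order $\log T$ is optimal, and that $\sqrt T$ is unavoidable if the opponent's private information stays hidden, even when all its actions are public.

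## 1 INTRODUCTION

Extensive-form games model competition that takes several moves and involves private information, as in card games, bargaining and security patrols. In the zero-sum case, a player who knows the game can secure its value $v$ against every opponent. A player who has to learn the game may fall short. The expected shortfall from $vT$ after $T$ plays is called the *Nash regret*.

This benchmark goes back at least to R-max (Brafman and Tennenholtz, 2002). Bounds of order $\sqrt T$, up to logarithms, are known for matrix games (O'Donoghue et al., 2021), Markov games (Xie et al., 2020; Tian et al., 2021) and extensive-form games (Kozuno et al., 2021; Bai et al., 2022). Without an opponent, much more is possible: a fixed stochastic bandit costs only $O(\log T)$ (Lai and Robbins, 1985).

Maiti et al. (2025) asked whether such instance-dependent rates survive an adversary. They showed that standard algorithms lose $\sqrt T$ even in well-conditioned $2\times2$ games. They then obtained polylogarithmic regret for $2\times 2$ games with bandit feedback, and for general matrices when a noisy copy of the whole matrix is observed. Zhang (2026a) extended the polylogarithmic bandit guarantee to all matrix games. In these works the opponent makes a single move, which is observed, so the learner sees the opponent's entire pure strategy.

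In a game tree, one play shows the opponent's choices along a single path. The opponent also decides which parts of the tree get sampled. With private information, the game cannot be split into matrix games by backward induction. This leaves the following question.

> *Can the value of every unknown imperfect-information game be secured at logarithmic cost?*

Theorem 5.1 shows that it can. Our algorithm, Probe, Certify and Balance (`PCB`), works in epochs. An epoch is centered at an estimated equilibrium, and the learner makes small corrections in response to the opponent's play. It pays for the squared residual of the center, measured in units of the statistical accuracy. This is a constant per epoch on average, and there are $O(\log T)$ epochs.

### 1.1 Our Contributions

#### 1.1.1 Algorithmic

`PCB` has Nash regret $O(\log T)$ in every finite zero-sum game with perfect recall. Its computation per round is polynomial in the size of the tree. To our knowledge, this is the first general instance-dependent bound below $\sqrt T$ for imperfect-information games, and the first $O(\log T)$ bound for all finite episodic Markov games.

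#### 1.1.2 Technical novelty

We make the corrections in the slack variables of the sequence-form linear program, using importance-weighted estimates of the opponent's strategy. A single potential inequality controls the whole tree. It remains useful when the estimates at rarely visited nodes are arbitrarily wrong.

This robustness is what gives a single logarithm. To identify the equilibrium structure with confidence $1-1/T$ without knowing the gaps, one would normally take $\omega(\log T)$ costly samples. We identify it only with confidence $1-1/\mathrm{polylog}(T)$, and certify a weaker property with confidence $1-1/T$. The weaker property caps the loss at $\mathrm{polylog}(T)$ when the structure is wrong. An opponent can obstruct the certificate, but only by conceding enough payoff to finance the extra samples.

#### 1.1.3 Lower bounds

Regret of order $\log T$ is necessary even in well-conditioned games where the learner has no suboptimal action. Hiding one private bit of the opponent raises the regret in the same games to order $\sqrt T$.

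## 2 RELATED WORK

**Learning against an arbitrary opponent:** External regret bounds Nash regret from above. Its minimax rate in extensive-form games is $\sqrt T$ up to logarithms (Bai et al., 2022; Fiegel et al., 2023; Zhang, 2026b), and it can be that large in a fixed, known $2\times2$ game (Maiti et al., 2025). For Markov games, Liu et al. (2026) obtain $\tilde O(\sqrt T)$ Nash regret without observing the opponent's actions. Liu et al. (2022) study regret against the maximin value in partially observable Markov games. Logarithmic bounds are known for turn-based Markov games (Dou et al., 2022) and for the weaker pure-strategy maximin benchmark (Ito et al., 2026).

**Local corrections and optimism:** The closest works are Maiti et al. (2025) and Zhang (2026a). Moving by about $1/t$ per round near an estimated equilibrium is the idea of the former. Interior reference strategies and corrections scaled to uneven accuracies also belong to this line of work on matrices, and we claim no novelty for them. Re-centering in each epoch, so as to pay only for the size of the residual, appears in Ghosh and Sankararaman (2022) for linear bandits; we use this device but none of their results.

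We also use the sequence form (von Stengel, 1996), optimistic truncation and the simulation lemma (Brafman and Tennenholtz, 2002; Kearns and Singh, 2002), and the potential argument for online gradient steps (Zinkevich, 2003). Risking only what the opponent has already conceded is the principle of safe exploitation in known games (Ganzfried and Sandholm, 2015).

## 3 PROBLEM SETUP

The game $G$ is a rooted tree with $n$ nodes. Each internal node belongs to the learner, the opponent or chance. The players' nodes are grouped into information sets, and both players have perfect recall. A leaf $z$ pays the learner $u(z)\in[0,1]$. A chance node $h$ has a distribution $p_h$ over its children, with zeros allowed. We take the root to be a chance node, adding a trivial one if needed.

A player's *sequence* at a node lists that player's information sets and actions on the path to the node. Let $\tau(h)$ and $\sigma(h)$ be the sequences of the learner and the opponent at $h$. We identify a learner strategy with the vector $x$ in which $x(\tau)$ is the product of the probabilities of the actions in $\tau$. These are exactly the vectors with $x\ge0$ and $x(\emptyset)=1$ that satisfy the *flow equations*
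$$\sum_a x(I,a)=x(\mathrm{par}(I)).$$
Here $\mathrm{par}(I)$ is the sequence leading to information set $I$, and $(I,a)$ extends it by action $a$. Opponent strategies $y$ are defined likewise.

Write $x[h]=x(\tau(h))$ and $y[h]=y(\sigma(h))$. Let $p[h]$ be the product of the chance probabilities on the path to $h$, so that $h$ is visited with probability $x[h]y[h]p[h]$. For a payoff function $\phi$ on the leaves, put
$$\mathbb E^p_{x,y}\phi=\sum_z x[z]y[z]p[z]\phi(z),\qquad \mathrm{val}(p,\phi)=\max_x\min_y\mathbb E^p_{x,y}\phi,\qquad v=\mathrm{val}(p,u).$$

**Information:** The learner knows the tree, the information sets and $u$, but not $p$. In round $t$ it chooses $x_t$. The opponent chooses $y_t$ knowing $G$, the past and $x_t$. The game is played, and the learner observes the resulting leaf $z_t$. We write $\mathbb E_t$ for expectation given the past, $x_t$ and $y_t$.

**Example:** Unknown noisy payoffs in $[0,1]$ fit this model. Replace a leaf by a chance node with two children paying $0$ and $1$. The learner simulates this node by rounding its observed payoff at random. Matrix games with bandit feedback and observed actions are therefore a special case.

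**Performance Metric:** The Nash regret is
$$R(T)=\mathbb E\sum_{t=1}^T\bigl(v-u(z_t)\bigr).$$
Below, $c$ and $C$ are positive constants that depend only on $G$ and may change from line to line.

## 4 Probe, Certify and Balance (`PCB`)

Let $\ell$ be the smallest power of two that is at least $\log T$, and set
$$\mu=\log\ell,\qquad \lambda=2^{\lceil\sqrt\mu\,\rceil},\qquad \theta=\lambda^{-1/6},\qquad L=\lceil\ell^{3/2}\rceil .$$
These scales are well separated: $\mu^a=o(\lambda)$ and $\lambda^a=o(\ell)$ for every fixed $a$. If $T$ is so small that $\mu<1$ or $4n\mu^4>\ell$, the learner plays uniformly.

For a chance node $h$, let $N_h$ count its visits so far. Let $\hat p_h$ be the empirical distribution of its outcomes, taken to be uniform if $N_h=0$. The algorithm has stages $\kappa=1,2,4,\dots,\lambda$. In stage $\kappa$, define two sets of chance nodes:
$$W=\{h:N_h<\kappa\ell\},\qquad Q=\{h:N_h<\lambda\ell\}\supseteq W .$$
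Nodes of $Q$ are *light*, and the other chance nodes are *heavy*. Let $\mathbf 1_W(z)$ and $\mathbf 1_Q(z)$ indicate that the path to $z$ meets the respective set. Put
$$u_W=\max\{u,\mathbf 1_W\},\qquad B(z)=\sum_{\text{chance nodes } h\notin W \text{ above } z}N_h^{-1/2}.$$
Thus $u_W$ gives the largest payoff to every play that enters a poorly explored part of the tree.

> **Algorithm 1: `PCB`** (stop after $T$ rounds)
>
> For $\kappa=1,2,4,\dots,\lambda$:
> 1. **Probe.** For $L$ rounds, play a maximin strategy of the game $(\hat p,\ u_W+\mathbf 1_Q/\lambda+\mu B)$, recomputed in every round.
> 2. **Certify.** Build a plan by Algorithm 2. If it is rejected, go to the next stage.
> 3. **Balance.** Run Algorithm 3 with this plan until a round raises some $N_h$ to a power of two. These rounds form one *epoch*. Return to step 2.
>
> If a plan is rejected in the last stage, play uniformly from then on.

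A plan lives on a subtree $H$ of $G$. We obtain $H$ by cutting the tree at the topmost nodes of $W$, which become leaves with $u_W=1$, and deleting some chance outcomes and learner actions. Let $\Sigma$ be the set of opponent sequences in $H$.

Let $V$ be the Euclidean space of vectors $\xi=(x,q)$ of the following form. The part $x$ is indexed by the learner's sequences in $H$ and satisfies the flow equations. The part $q$ is indexed by the opponent's information sets in $H$ and one extra symbol $\star$. Define linear functionals on $V$ by $e(\xi)=x(\emptyset)$, $g_\star(\xi)=q_\star$ and
$$g_\sigma(\xi)=\sum_{\text{leaves } z \text{ of } H:\ \sigma(z)=\sigma}x[z]\,p[z]\,u_W(z)\;+\sum_{J:\ \mathrm{par}(J)=\sigma}q_J\;-\;q_{J(\sigma)}\qquad(\sigma\in\Sigma).$$
Here $J(\sigma)$ is the last information set in $\sigma$, and $J(\emptyset)=\star$. We identify functionals with vectors of $V$, so $\|g_\sigma\|\le2n$. Replacing $p$ by $\hat p$ gives $\hat g_\sigma$.

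Set $y(\star)=1$. The flow equations of $y$ cancel all the $q$ terms in the sum
$$\sum_{\sigma\in\Sigma\cup\{\star\}}y(\sigma)g_\sigma(\xi)=\sum_{\text{leaves } z\text{ of }H}x[z]y[z]p[z]u_W(z).\tag{1}$$
If only outcomes of probability zero were deleted, the value of the game on $H$ is
$$\max\{q_\star:\ \xi\in V,\ e(\xi)=1,\ x\ge0,\ g_\sigma(\xi)\ge0\text{ for all }\sigma\in\Sigma\},\tag{2}$$
and the $x$ parts of the maximizers are the optimal strategies (von Stengel, 1996).

The routine $\mathrm{Center}(H)$ finds an approximate relative interior point of the optimal face. Let $\hat v_H$ be the value of (2) with $\hat g$ in place of $g$, and let
$$\hat F=\{\xi\in V:\ e(\xi)=1,\ x\ge0,\ \hat g_\sigma(\xi)\ge-\theta^2\text{ for all }\sigma\in\Sigma,\ q_\star\ge\hat v_H-\theta^2\}.$$
This set is nonempty and lies in a ball of radius $C$. Indeed, the constraints bound $q$ from above by induction from the leaves, and then from below by induction from the root. The routine maximizes each coordinate $x(\tau)$ and each $\hat g_\sigma$ over $\hat F$, and returns the average of the maximizers.

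> **Algorithm 2: Plan** (reject if any step is undefined)
>
> 1. **Tree.** Cut $G$ at $W$ and delete the chance outcomes never observed, giving $H_0$. Compute $(x,q)=\mathrm{Center}(H_0)$. Delete the learner actions with $x(I,a)\le\theta$, giving $H$. Every remaining learner node must keep an action.
> 2. **Tight constraints.** Let $\xi^\circ=\mathrm{Center}(H)$, $E=\{\sigma\in\Sigma:\hat g_\sigma(\xi^\circ)\le\theta\}$ and $E^\star=E\cup\{\star\}$.
> 3. **Step sizes.** For a chance node $h\notin W$ with $N_h\in[2^i,2^{i+1})$, let $A_h$ be one plus the number of earlier epochs that began with $N_h$ in this interval. Set
> $$\eta_h=\mu^2/N_h\ \text{ if $h$ is light},\qquad \eta_h=\min\{\sqrt{A_h},\mu^2\}/N_h\ \text{ if $h$ is heavy}.$$
> An internal chance node $h$ of $H$ is *relevant* to $\sigma$ if $\sigma(h)$ is a prefix of $\sigma$, possibly equal to it. Let $\eta_\sigma$ be the largest $\eta_h$ among these nodes.
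> 4. **Basis.** Scan $E$ in order of nondecreasing $\eta_\sigma$. Select $\hat g_\sigma$ if its distance from the span of the earlier selections exceeds $\theta$. Call the selections $\hat f_1,\dots,\hat f_M$ and their step sizes $\eta_1\le\dots\le\eta_M$. For $\sigma\in E$, let $\sum_k\hat\alpha_{\sigma k}\hat f_k$ be the projection of $\hat g_\sigma$ onto the span of the selections up to and including its turn.
> 5. **Value.** Let $s$ be the least index such that $g_\star$ is within $\theta$ of $\mathrm{span}(e,\hat f_1,\dots,\hat f_s)$. Write its projection as $\hat ve+\sum_{k\le s}\hat\alpha_{\star k}\hat f_k$, and put $\eta_\star=\eta_s$. All unspecified coefficients are zero.
> 6. **Directions.** Let $d_k\in V$ be the shortest vector with $e(d_k)=0$ and $\hat f_j(d_k)=\mathbf 1\{j=k\}$ for all $j$. Put $\hat\xi=(\hat x,\hat q)=\xi^\circ-\sum_k\hat f_k(\xi^\circ)d_k$.
> 7. **Conditioning.** Let $K\ge1$ be the least number such that all $\|\hat\xi\|$, $\|d_k\|$ and $|\hat\alpha_{\sigma k}|$ ($\sigma\in E^\star$) are at most $K$, and all $\hat x[h]$, $\hat p[h]$ ($h\in H$) and $\hat g_\sigma(\hat\xi)$ ($\sigma\in\Sigma\setminus E$) are at least $1/K$.
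> 8. **Test.** Accept if all of the following hold:
>    - (T1) $K\le\mu$;
>    - (T2) $\eta_\star\le\mu^2/(\lambda\ell)$;
>    - (T3) $\mathrm{val}(\hat p,\ u_W+n\sqrt\ell\,B)\le\hat v+\theta$.

We have $s\ge1$, since $g_\star$ is a unit vector orthogonal to $e$. A node $h\notin W$ is heavy exactly when $\eta_h\le\mu^2/(\lambda\ell)$. So (T2) says that the constraints determining the plan's value involve only heavy nodes. Test (T3) compares that value with an upper confidence bound on $v$.

> **Algorithm 3: Balance** (the plan and $\hat p$ are frozen)
>
> Put $\rho=1/(4n^2K^3)$ and start from $\zeta=0\in\mathbb R^M$. For each $\sigma\in E$, fix a node $h_\sigma\in H$ with $\sigma(h_\sigma)=\sigma$. In round $t$:
> 1. Form $\xi_t=(x_t,q_t)=\hat\xi+\sum_k\zeta_{t,k}d_k$ and play $x_t$. At information sets with no node in $H$, play uniformly.
> 2. Set $\hat y_t(\star)=1$ and $\hat y_t(\sigma)=\mathbf 1\{h_\sigma\text{ is visited}\}/(x_t[h_\sigma]\,\hat p[h_\sigma])$ for $\sigma\in E$.
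> 3. Compute $\hat\gamma_{t,k}=\sum_{\sigma\in E^\star}\hat y_t(\sigma)\hat\alpha_{\sigma k}$ and $b_t=\sum_{\sigma\in E^\star}\hat y_t(\sigma)\eta_\sigma$, and update
> $$\zeta_{t+1,k}=(1-b_t)\zeta_{t,k}+\rho\,\eta_k\hat\gamma_{t,k}.$$

Appendix D checks that $x_t$ is always a valid strategy.

## 5 Regret Guarantee for `PCB`

**Theorem 5.1.** *For every finite two-player zero-sum game $G$ with perfect recall, there is a finite constant $C(G)$ such that, for every $T\ge2$ and every opponent, `PCB` satisfies*
$$R(T)\le C(G)\log T .$$

Appendix A contains the proof.

**Remark 5.2.** The constant involves the smallest positive chance probability and condition numbers of the programs (2). It also absorbs a very long initial period, since our estimates apply once $\log\log T$ exceeds a game-dependent threshold. The theorem settles the order of growth in each game. We do not claim a practical finite-time bound, or a bound that is uniform over games.

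**Remark 5.3.** The horizon need not be known. The bound holds on every prefix of the run, because the opponent could switch to a minimax strategy after that prefix. Restarting with horizons $2^{2^j}$ therefore preserves the order $\log T$.

**Remark 5.4.** A probe round solves one linear program with $O(n)$ variables and constraints, and a plan solves $O(n)$ of them. A balancing round takes $O(n^2)$ arithmetic operations.

### Special Case: Markov Games and Partial Observability

**Corollary 5.5.** *Consider a finite-horizon zero-sum partially observable Markov game with finite state, action and observation sets, and total reward in $[0,1]$. Its transitions, emissions and rewards are unknown. Suppose that after each episode the learner sees its total reward and the opponent's actions and observations. Then Nash regret $O(\log T)$ is achievable. In particular, this holds for every finite episodic Markov game with observed actions.*

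*Proof.* Build the tree of joint histories of actions and observations. The conditional law of the next pair of observations, given the joint history, does not depend on the strategies. Use it as a chance node, and treat the total reward as in the Example of Section 3. The resulting game has perfect recall and the same expected payoffs, so Theorem 5.1 applies. ∎

The hidden state never has to be revealed. The tree, and hence the running time, can be exponential in the episode length.

### 5.1 Proof Sketch

*Regret in the epochs:* Usually all estimates are accurate enough for the plan to have the correct supports and linear dependencies. An epoch then costs $O(1)$ on average. With probability at most $\ell^{-4}$, some estimate is unusually poor. The tests ensure that an accepted plan still costs at most $\ell^2$, so this event contributes little.

*Regret in the probes:* The bonus $1/\lambda$ is collected at most $n\lambda\ell$ times. Estimation error over the $\ell^{3/2+o(1)}$ probe rounds costs $o(\ell)$.

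*Cost of exploration:* Visits to $W$ cost at most $n\kappa\ell$, which is affordable while $\kappa$ is bounded. Suppose that a plan is rejected although $\kappa$ is a large constant. Then a small bonus on light nodes must raise the value of the game, and by at least a fixed power of that bonus. The preceding probe has therefore earned $L\lambda^{-C}$. This exceeds $n\lambda\ell$, the most that exploration can ever cost.

## 6 Balancing with Unreliable Estimates

This section states the guarantee for one epoch. From here on, $T$ exceeds a threshold that depends only on $G$.

Call the algorithm's state *typical* if $\sqrt{N_h}\,\|\hat p_h-p_h\|_1\le\mu$ for every chance node $h$. Call it *safe* if the same holds with $2n\sqrt\ell$ in place of $\mu$. Typical states are safe. In a safe state, a chance node $h\notin W$ is *good* if the state is typical or $h$ is heavy, and *bad* otherwise. Define
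$$\mathcal E=\max\Bigl\{1,\ \max_{h\text{ good}}\frac{\|\hat p_h-p_h\|_1}{\sqrt{\eta_h}}\Bigr\},\qquad r_t=v-\mathbb E^p_{x_t,y_t}u_W .$$
We write $C_K$ for quantities of the form $CK^C$.

**Lemma 6.1.** *Suppose that an epoch begins in a safe state, and let $\nu_h$ count the visits to $h$ during the epoch. Conditionally on the history at its start,*
$$\mathbb E\sum_{t\in\text{epoch}}r_t\le C_K\,\mathbb E\Bigl[\mathcal E^2\Bigl(1+\sum_{h\notin W}\eta_h\nu_h\Bigr)+\sum_{h\text{ bad}}\nu_h\Bigr].$$

**Remark 6.2.** The lemma does not assume that $H$ or $E$ is correct. A bad node is charged only when it is visited, even if its estimate has distorted the whole plan.

### Proof Sketch

By (1), the payoff is affine in the slacks of the selected constraints, and $\hat\gamma_t$ estimates its gradient. The order of the scan ensures that a sequence $\sigma$ enters only the coordinates with $\eta_k\le\eta_\sigma$. The shrinkage factor $1-b_t$ absorbs the bias of the gradient estimate. A round then costs about $\eta_\star+\sum_\sigma y_t(\sigma)\eta_\sigma$.

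The second term is small in total, because using a sequence produces samples at its relevant nodes. The first term is incurred in every round, whatever the opponent does. We cancel it by comparing with a point shifted by order $\eta_\star$ in coordinate $s$. This shift gains payoff unless the opponent uses sequences with $\eta_\sigma\ge\eta_\star$. Appendix D gives the full proof.

## 7 Lower Bounds

For $\vartheta\in[1/3,2/3]$, define a game $G_\vartheta$ as follows. Chance privately deals a uniform card $\omega\in\{\pm1\}$ to the opponent. The learner chooses $i\in\{0,1\}$ and the opponent simultaneously chooses $b\in\{\pm1\}$. The learner receives $1$ with probability $\frac12+\frac14(i-\vartheta)b\omega$, and $0$ otherwise. The value is $1/2$, and the learner's optimal strategy plays $i=1$ with probability $\vartheta$.

**Proposition 7.1.** *Fix any learner and any $T\ge1$.*

*(a) If plays are fully disclosed, then $R(T)\ge\frac1{12}\log(1+T/120)$ for some $\vartheta$ and some opponent.*

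*(b) If the learner sees both actions and the payoff but not the card, then $R(T)\ge\sqrt T/96$ for some opponent in one of the two fixed games $G_{1/3}$ and $G_{2/3}$.*

The proof is in Appendix E. Part (b) parallels the lower bounds for hidden actions of Maiti et al. (2025) and Ito et al. (2026).

## 8 Conclusion and Future Work

When plays are disclosed after they end, the value of every finite zero-sum game with perfect recall can be secured at logarithmic cost, and this order is optimal. It remains open to make the constant polynomial in natural condition numbers while keeping a uniform $\sqrt T$ guarantee. It would also be useful to know which partial disclosure rules, such as showing cards only at a showdown, permit logarithmic regret.

---

# Supplementary Material

## A Proof of Theorem 5.1

Since $R(T)\le T$, it suffices to treat $T$ above a threshold depending on $G$. We use Lemma 6.1 and the lemmas of Appendices B and C.

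**Concentration:** The successive outcomes at a chance node $h$ can be read from an infinite i.i.d. sequence. Let $\hat p_{h,k}$ be the empirical distribution of its first $k$ terms, and let
$$Z_{h,i}=\max_{2^i\le k<2^{i+1}}\sqrt k\,\|\hat p_{h,k}-p_h\|_1\qquad(0\le i\le\log_2T).$$
If $Z_{h,i}>a$, then the centered count of some outcome exceeds $a2^{i/2}/n$ in absolute value within $2^{i+1}$ draws. Hoeffding's maximal inequality gives
$$\Pr(Z_{h,i}>a)\le2ne^{-a^2/n^2}.$$
In particular, $\mathbb EZ_{h,i}^8\le C$.

Let $\mathcal T$ be the event that all $Z_{h,i}\le\mu$, and $\mathcal S$ the event that all $Z_{h,i}\le2n\sqrt\ell$. There are at most $C\ell$ pairs $(h,i)$, so
$$\Pr(\mathcal T^c)\le\ell^{-4},\qquad \Pr(\mathcal S^c)\le1/T .$$
Every state is typical on $\mathcal T$, and every state is safe on $\mathcal S$.

**Decomposition:** Let $\bar\kappa$ be the last stage entered. A play that meets $W$ increases a count that is below $\bar\kappa\ell$, so there are at most $n\bar\kappa\ell$ such plays. Since $u\ge u_W-\mathbf 1_W$,
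$$R(T)\le\mathbb E\sum_{t=1}^Tr_t+n\ell\,\mathbb E\bar\kappa.\tag{3}$$
By Lemma C.2, a rejection in the last stage occurs only on $\mathcal S^c$. The rounds after such a rejection, together with epochs that begin in unsafe states, contribute at most $T\Pr(\mathcal S^c)\le1$ to (3).

Every epoch but the last ends with a count reaching a power of two, so there are at most $C\ell$ epochs. The stopping rule also gives, for all $h$ and $i$,
$$\sum_{\text{epochs beginning with }N_h\in[2^i,2^{i+1})}\frac{\nu_h}{N_h}\le1.\tag{4}$$
Here and in the next two paragraphs, $N_h$ is the count at the start of the epoch.

**Regret in safe, atypical epochs:** In such an epoch, $K\le\mu$ and $\mathcal E\le2n\sqrt\ell$. By (4), $\eta_h\nu_h\le\mu^2$ for all $h\notin W$, and $\nu_h\le\lambda\ell$ for bad $h$. Lemma 6.1 bounds the conditional expected cost by $C\mu^C\lambda\ell\le\ell^2$. These epochs occur only on $\mathcal T^c$, so they contribute at most $C\ell\cdot\ell^2\cdot\ell^{-4}\le C$.

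**Regret in typical epochs:** Now there are no bad nodes, and $K\le C$ by Lemma B.2. By Lemma 6.1, it suffices to bound the expected sum of $\mathcal E^2(1+\sum_h\eta_h\nu_h)$ over these epochs.

A node with $\eta_h=\mu^2/N_h$ has $\|\hat p_h-p_h\|_1\le\sqrt{\eta_h}$. Any other node has $\eta_h=\sqrt{A_h}/N_h$. With $i(h)=\lfloor\log_2N_h\rfloor$, it follows that
$$\mathcal E\le\mu,\qquad \mathcal E^2\le\mathcal E^4\le\mathcal E^8\le1+\sum_{h\notin W}Z_{h,i(h)}^8/A_h^2 .$$
For fixed $(h,i)$, each value of $A_h$ occurs in at most one epoch. Hence
$$\mathbb E\sum_{\text{typical epochs}}\mathcal E^4\le C\ell+\frac{\pi^2}{6}\sum_{h,i}\mathbb EZ_{h,i}^8\le C\ell.\tag{5}$$
This is the purpose of $A_h$: the opponent cannot profit over many epochs by preserving one unusually poor estimate.

For light $h\notin W$, we have $\mathcal E^2\eta_h\nu_h\le\mu^4\nu_h/N_h$ and $N_h\in[\ell,\lambda\ell)$. By (4), these terms sum to at most $n\mu^4\log_2\lambda\le\ell$.

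For heavy $h$,
$$\mathcal E^2\eta_h\nu_h\le\mathcal E^2\sqrt{A_h}\,\nu_h/N_h\le\mathcal E^4+A_h\nu_h/N_h .$$
Fix $(h,i)$ and suppose that $j$ epochs begin with $N_h\in[2^i,2^{i+1})$. In these epochs $A_h\le j$, so by (4) the last terms sum to at most $j$. Summing over $(h,i)$ gives at most $n$ times the number of epochs. Together with (5), this shows that typical epochs contribute at most $C\ell$.

**Regret in the probes:** There are at most $L(1+\log_2\lambda)\le\ell^{7/4}$ probe rounds. Those played in atypical states contribute at most $\ell^{7/4}\Pr(\mathcal T^c)\le1$. In a typical state, Lemma C.3 gives
$$r_t\le-\Delta_t+\mathbb E_t\bigl[\mathbf 1_Q(z_t)/\lambda+2\mu B(z_t)\bigr],\qquad \Delta_t:=\mathrm{val}(p,u_W+\mathbf 1_Q/\lambda)-v\ge0 .$$
Over the probe rounds, $\sum_t\mathbf 1_Q(z_t)\le n\lambda\ell$. Also $\sum_tB(z_t)\le2n\ell^{7/8}$, because the visits to a node occur at distinct counts. Therefore
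$$\mathbb E\sum_{\text{probes}}r_t\le C\ell-\mathbb E\Bigl[\mathbf 1_{\mathcal T}\sum_{\text{probes}}\Delta_t\Bigr].$$

**Total Regret:** We have $n\ell\,\mathbb E[\bar\kappa\mathbf 1_{\mathcal T^c}]\le n\lambda\ell^{-3}\le1$. Substituting the bounds above into (3) gives
$$R(T)\le C\ell+\mathbb E\Bigl[\mathbf 1_{\mathcal T}\Bigl(n\ell\bar\kappa-\sum_{\text{probes}}\Delta_t\Bigr)\Bigr].$$
Let $\kappa_0$ be the constant of Lemma C.4. If $\bar\kappa\le\kappa_0$, the expression in parentheses is at most $n\kappa_0\ell$. If $\bar\kappa>\kappa_0$ and $\mathcal T$ holds, that lemma gives
$$\sum_{\text{probes}}\Delta_t\ge L\lambda^{-C}\ge n\ell\lambda\ge n\ell\bar\kappa,$$
so the expression is nonpositive. Thus $R(T)\le C\ell$. ∎

## B Accuracy of the Plan

Assume that the state is safe, and put $\delta=2n\mu/\sqrt\lambda$. Then $\delta=o(\theta^2)$, and $\mu^a\delta\to0$ for every fixed $a$.

Every good node satisfies $\mathcal E\sqrt{\eta_h}\le\delta$. In a typical state, this follows from $\mathcal E\le\mu$ and $\eta_h\le\mu^2/\ell$. Otherwise it follows from $\mathcal E\le2n\sqrt\ell$ and $\eta_h\le\mu^2/(\lambda\ell)$.

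Call $\sigma\in\Sigma$ *good* if all nodes relevant to it are good, and *bad* otherwise. The root is heavy after the first probe and is relevant to every sequence, so $\eta_\sigma$ is defined. Light nodes have larger step sizes than heavy nodes, so the good members of $E$ come first in the scan.

If $h\in H$ and $\sigma(h)=\sigma$, every chance node above $h$ is relevant to $\sigma$. For good $\sigma$ this gives
$$|\hat p[h]-p[h]|\le n\mathcal E\sqrt{\eta_\sigma},\qquad \|\hat g_\sigma-g_\sigma\|\le C\mathcal E\sqrt{\eta_\sigma}\le C\delta.\tag{6}$$
Every chance outcome in $H$ has been observed. Almost surely, therefore, $p[h]\ge c$ for all $h\in H$.

There are finitely many possible trees $H$, and hence finitely many true functionals $g_\sigma$. So the nonzero distances and coefficients determined by them lie between $c$ and $C$ in absolute value. Moreover, near a linearly independent family, the distance of a vector from the span and the coefficients of its projection are Lipschitz functions of the family and the vector. By finiteness, one neighborhood size and one Lipschitz constant serve all families of true functionals.

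Let $\hat f_1,\dots,\hat f_m$ be the selections that come from good sequences, and let $f_1,\dots,f_m$ be their true counterparts.

**Lemma B.1.** *Suppose that step 1 of Algorithm 2 succeeds. Then:*

*(i) The functionals $e,f_1,\dots,f_m$ are linearly independent.*

*(ii) Every good $\sigma\in E$ satisfies $g_\sigma=\sum_{k\le m}\alpha_{\sigma k}f_k$ with $|\hat\alpha_{\sigma k}-\alpha_{\sigma k}|\le C\mathcal E\sqrt{\eta_\sigma}$. Both coefficients vanish unless $\eta_k\le\eta_\sigma$.*

*(iii) For $j\le m$, the index $s$ exists and is at most $j$ if and only if $g_\star\in\mathrm{span}(e,f_1,\dots,f_j)$. In that case*
$$g_\star=v'e+\sum_{k\le s}\alpha_{\star k}f_k,\qquad|\alpha_{\star s}|\ge c,\qquad|\hat v-v'|+\sum_{k\le s}|\hat\alpha_{\star k}-\alpha_{\star k}|\le C\mathcal E\sqrt{\eta_\star},$$
*where $v'$ belongs to a finite set determined by $G$.*

*Proof.* We use induction along the good part of the scan. Suppose that the true counterparts of the selections so far are independent. The distance of the next $g_\sigma$ from their span is either zero or at least $c$. By (6), the estimated distance differs from it by at most $C\delta$. Since $\delta=o(\theta)$ and $\theta\to0$, the functional is selected exactly when the true distance is positive.

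Thus $f_1,\dots,f_m$ are independent, and each good $g_\sigma$ with $\sigma\in E$ lies in the span of those selected up to its turn. These have step sizes at most $\eta_\sigma$. So (6) and the Lipschitz property give (ii).

If $e$ were in the span of the $f_k$, its coefficients would be at most $C$ in absolute value. But $\|\xi^\circ\|\le C$ and $|\hat f_k(\xi^\circ)|\le\theta$. We would obtain $1=e(\xi^\circ)\le C(\theta+\delta)$, which is false for large $T$. This proves (i).

For (iii), apply the same distance and Lipschitz arguments to $g_\star$ and the independent family $e,f_1,\dots,f_j$. Minimality of $s$ gives $\alpha_{\star s}\ne0$. The number $v'$ is determined by $H$ and $f_1,\dots,f_s$, for which there are finitely many choices. ∎

**Lemma B.2.** *Suppose that every chance node outside $W$ is good, and let $v_W=\mathrm{val}(p,u_W)$. Then all steps of Algorithm 2 are defined, $K\le C$ and $v'=v_W$. The game $(p,u_W)$ has an optimal learner strategy $x^*$ with $x^*[h]>0$ for all $h\in H$. Every optimal opponent strategy $y^*$ of that game satisfies*
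$$\eta_\star\le\max\{\eta_\sigma:\sigma\in\Sigma,\ y^*(\sigma)>0\}.\tag{7}$$

*Proof.* All estimation errors outside $W$ are at most $\delta=o(1)$. So the outcomes deleted in forming $H_0$ are exactly those of probability zero, and $H_0$ has value $v_W$.

Consider $\mathrm{Center}(H_0)$, and let $F$ be the optimal face of (2) for $H_0$. The coefficients of $q$ are exact. Hence $|\hat g_\sigma(\xi)-g_\sigma(\xi)|\le C\delta$ whenever $x$ is a strategy. The true and estimated values also differ by at most $C\delta$. Since $\delta=o(\theta^2)$, we have $F\subseteq\hat F$, and points of $\hat F$ violate the inequalities defining $F$ by at most $2\theta^2$.

Hoffman's (1952) theorem states that, for a fixed consistent finite system of linear inequalities, the distance of a point from the solution set is at most a constant times its largest violation. So every point of $\hat F$ is within $C\theta^2$ of $F$.

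Now take any constraint $x(\tau)\ge0$ or $g_\sigma\ge0$.

- If it holds with equality throughout $F$, its estimated slack at the center is at most $C\theta^2<\theta$.
- Otherwise, its own maximizer has estimated slack at least $c$. The other maximizers, fewer than $2n$ in number, have estimated slack at least $-\theta^2$. Its estimated slack at the center is therefore at least a positive constant.

Consequently, $H$ keeps exactly the learner sequences used by some optimal strategy of $H_0$. It has value $v_W$, and averaging optimal strategies gives $x^*$.

Repeat the argument for $\mathrm{Center}(H)$, with $F$ now the optimal face for $H$. It shows that $E=\{\sigma:g_\sigma=0\text{ on }F\}$. It also shows that all $x$ coordinates of $\xi^\circ$, and all $\hat g_\sigma(\xi^\circ)$ with $\sigma\notin E$, are at least $c$.

Next, the payoff against $y^*$ is linear in $x$. It is at most $v_W$ on the strategies of $H$, and equals $v_W$ at the strictly positive point $x^*$. It is therefore constant on the affine space $\{e=1\}$. By (1),
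$$g_\star+\sum_{\sigma\in\Sigma}y^*(\sigma)g_\sigma=v_W\,e\quad\text{on }V .$$
On $F$, we have $g_\star=v_W$ and all $g_\sigma\ge0$. So every $\sigma\in\Sigma$ with $y^*(\sigma)>0$ belongs to $E$. Lemma B.1, with $m=M$, now shows that $s$ exists and that (7) holds. Evaluating the representation in Lemma B.1(iii) at a point of $F$ gives $v'=v_W$.

Finally, Lemma B.1 and (6) give $\|d_k\|\le C$, $|\hat\alpha_{\sigma k}|\le C$ and $\hat p[h]\ge c$. Hence $\|\hat\xi-\xi^\circ\|\le C\theta$, and the positive margins at $\xi^\circ$ persist at $\hat\xi$. Thus $K\le C$. ∎

## C Certificates and Probes

A node is visited at least as often as any of its descendants. So all chance nodes below a node of $W$ belong to $W$. In particular, $u_W$, $\mathbf 1_Q$ and $B$ are constant below each node of $W$.

**Lemma C.1.** *Let $\phi$ take values in $[0,\bar\phi]$ and be constant below each node of $W$. Suppose that $\|\hat p_h-p_h\|_1\le a/\sqrt{N_h}$ for all chance nodes $h\notin W$. Then, for all $x$ and $y$,*
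$$|\mathbb E^p_{x,y}\phi-\mathbb E^{\hat p}_{x,y}\phi|\le\frac{a\bar\phi}{2}\min\{\mathbb E^p_{x,y}B,\ \mathbb E^{\hat p}_{x,y}B\}.$$

*Proof.* Couple the two plays by using the same player actions and a maximal coupling at each chance node, until they separate. The payoffs can differ only if the plays separate at some $h\notin W$. The probability of separating at $h$ is at most $\frac12\|\hat p_h-p_h\|_1$ times the probability of reaching $h$ under either law. Sum over $h$. ∎

**Lemma C.2.** *In a safe state, an accepted plan has $s\le m$ and $v'\ge v$. In a safe state with $\kappa=\lambda$, the plan is accepted.*

*Proof.* Test (T2) implies that $\hat f_s$ comes from a good sequence, so $s\le m$. Lemma C.1 with $a=2n\sqrt\ell$, followed by (T3) and Lemma B.1(iii), gives
$$v\le\mathrm{val}(p,u_W)\le\mathrm{val}(\hat p,u_W+n\sqrt\ell B)\le\hat v+\theta\le v'+2\theta .$$
Since $v'$ lies in a fixed finite set and $\theta\to0$, we obtain $v'\ge v$.

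If $\kappa=\lambda$, every chance node outside $W$ is heavy. Lemma B.2 then applies, and (T1) and (T2) hold. Also $n\sqrt\ell B\le n^2/\sqrt\lambda$. By Lemma C.1, the left side of (T3) is at most $v_W+2n^2/\sqrt\lambda\le\hat v+C\delta\le\hat v+\theta$. ∎

**Lemma C.3.** *A probe round played in a typical state satisfies*
$$r_t\le-\Delta_t+\mathbb E_t\bigl[\mathbf 1_Q(z_t)/\lambda+2\mu B(z_t)\bigr].$$

*Proof.* The probe's payoff function $\psi=u_W+\mathbf 1_Q/\lambda+\mu B$ takes values in $[0,2]$. Apply Lemma C.1 twice, with $a=\mu$ and $\bar\phi=2$, and use that $x_t$ is maximin for $(\hat p,\psi)$:
$$v+\Delta_t\le\mathrm{val}(\hat p,\psi)\le\mathbb E^{\hat p}_{x_t,y_t}\psi\le\mathbb E^p_{x_t,y_t}(\psi+\mu B).$$
Rearranging proves the claim. ∎

**Lemma C.4.** *There is a power of two $\kappa_0$, depending only on $G$, with the following property. If $\mathcal T$ holds and a plan is rejected in stage $\kappa_0$, then $\Delta_t\ge\lambda^{-C}$ in all $L$ rounds of that stage's probe.*

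*Proof.* For sets $W\subseteq Q$ and $\beta>0$, define
$$\varphi_{W,Q}(\beta)=\mathrm{val}(p,u_W+\beta\mathbf 1_Q)-v .$$
This quantity is nonnegative, and nondecreasing in $\beta$, $W$ and $Q$. Call $(W,Q)$ *settled* if it vanishes for some $\beta>0$. There are finitely many pairs, so a single $\beta_0\in(0,1]$ works for all settled pairs. Choose $\kappa_0$ with $n^2/\sqrt{\kappa_0}\le\beta_0$.

*An unsettled pair gives a surplus.* The normal form of $(p,u_W+\beta\mathbf 1_Q)$ has entries affine in $\beta$. Apply Cramer's rule at an optimal vertex of its linear program. This shows that, at each $\beta$, the number $\varphi_{W,Q}(\beta)$ is the value of one of finitely many fixed rational functions. A nonzero rational function has absolute value at least $\beta^C$ for all small $\beta>0$. For an unsettled pair, $\varphi_{W,Q}(1/\lambda)$ is positive, so it is at least $\lambda^{-C}$.

*A settled pair gives acceptance.* Suppose that the state is typical, $\kappa=\kappa_0$ and $(W,Q)$ is settled. Lemma B.2 gives (T1).

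Let $y^*$ be minimax in $(p,u_W+\beta_0\mathbf 1_Q)$. Then
$$\mathbb E^p_{x,y^*}u_W+\beta_0\,\mathbb E^p_{x,y^*}\mathbf 1_Q\le v\le v_W\qquad\text{for all }x .$$
So $v_W=v$, and $y^*$ is optimal in $(p,u_W)$. Taking $x=x^*$ from Lemma B.2 gives $\mathbb E^p_{x^*,y^*}\mathbf 1_Q=0$. If $y^*(\sigma)>0$ and $h$ is relevant to $\sigma$, then $x^*[h]y^*[h]p[h]>0$. Hence $h$ is heavy, and (7) gives (T2).

For (T3), note that $n\sqrt\ell B\le n^2/\sqrt\lambda+\beta_0\mathbf 1_Q$. By Lemma C.1, the left side of (T3) is at most
$$\mathrm{val}(p,u_W+\beta_0\mathbf 1_Q)+n\mu/\sqrt\ell+n^2/\sqrt\lambda\le v+C\delta .$$
Since $\hat v\ge v_W-C\delta$ and $\delta=o(\theta)$, test (T3) holds.

*Conclusion.* Within a stage, $W$ and $Q$ only shrink, so a settled pair stays settled. A rejection in stage $\kappa_0$ on $\mathcal T$ therefore implies that the pair was unsettled throughout the probe. ∎

## D Proof of Lemma 6.1

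The set $W$ is constant during the epoch. We define $\zeta_{t+1}$ and $\xi_{t+1}$ by the same plan after its last round as well.

**Step 1: The iterates stay near the center.** We show by induction that $|\zeta_{t,k}|\le\rho K$ for all $k$. If this holds at time $t$, then
$$\|\xi_t-\hat\xi\|\le n\rho K^2=\frac1{4nK}.$$
Since $e(\xi_t)=1$, the vector $x_t$ is a strategy, with $x_t[h]\ge1/(2K)$ on $H$. It follows that $\hat y_t(\sigma)\le2K^2$ and $0<b_t\le4n\mu^4/\ell\le1$.

By construction, $\hat\alpha_{\sigma k}=0$ unless $\eta_k\le\eta_\sigma$. Hence $\eta_k|\hat\gamma_{t,k}|\le Kb_t$, which closes the induction. As $|\hat\gamma_{t,k}|\le C_K$, we also obtain
$$\|\xi_t\|\le2K,\qquad\|\xi_{t+1}-\xi_t\|\le b_t,\qquad\Gamma_t^2:=\sum_k\eta_k\hat\gamma_{t,k}^2\le C_Kb_t.\tag{8}$$
This step holds for every accepted plan, whether or not the state is safe.

**Step 2: The payoff in slack coordinates.** By Lemma C.2, $s\le m$ and $v'\ge v$. Count $\star$ as good, and set $\alpha_{\star k}=0$ for $k>s$. Define
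$$\gamma_{t,k}=\sum_{\text{good }\sigma\in E^\star}y_t(\sigma)\alpha_{\sigma k},\qquad\chi_t=\sum_{\text{bad }\sigma\in\Sigma}y_t(\sigma),\qquad\bar b_t=\sum_{\sigma\in E^\star}y_t(\sigma)\eta_\sigma .$$
From now on, vectors indexed by $k$ are restricted to $k\le m$.

For good $\sigma\in\Sigma\setminus E$, Step 1, (6) and $K\le\mu$ give
$$g_\sigma(\xi_t)\ge\frac1K-\frac{2n}{4nK}-CK\delta\ge0 .$$
For bad $\sigma$, we use $|g_\sigma(\xi_t)|\le4nK$. Plays that leave $H$ have nonnegative payoff, so the right side of (1) is at most $\mathbb E^p_{x_t,y_t}u_W$. Lemma B.1 and $v'\ge v$ now yield
$$r_t\le-\sum_{k\le m}f_k(\xi_t)\gamma_{t,k}+C_K\chi_t.\tag{9}$$

**Step 3: A potential inequality.** On $\mathbb R^m$, put $\|D\|_\eta^2=\sum_kD_k^2/\eta_k$. Fix a comparator $a\in\mathbb R^m$ with $\|a\|_\eta\le\mathcal E$. The constants in Steps 3 and 4 do not depend on $a$. Define
$$D_{t,k}=f_k(\xi_t)-a_k,\qquad\Phi_t=\frac{\|D_t\|_\eta^2}{2\rho},\qquad\epsilon_k=f_k-\hat f_k .$$
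Since $\hat f_k(\xi_t)=\zeta_{t,k}$, we have $D_{t,k}=\zeta_{t,k}+\epsilon_k(\xi_t)-a_k$. By (6), $\|\epsilon_k\|\le C\mathcal E\sqrt{\eta_k}$. So the initial potential is at most $C_K\mathcal E^2$.

The update reads
$$D_{t+1,k}=(1-b_t)D_{t,k}+b_tw_{t,k}+\rho\eta_k\hat\gamma_{t,k},\qquad w_{t,k}=\epsilon_k(\xi_t)-a_k+\frac{\epsilon_k(\xi_{t+1}-\xi_t)}{b_t}.$$
By (8), $\|w_t\|_\eta\le C_K\mathcal E$. Expanding the square and using convexity gives
$$\|D_{t+1}\|_\eta^2\le(1-b_t)\|D_t\|_\eta^2+b_t\|w_t\|_\eta^2+2\rho\langle D_t,\hat\gamma_t\rangle+2\rho b_t\langle w_t-D_t,\hat\gamma_t\rangle+\rho^2\Gamma_t^2 .$$
By the Cauchy–Schwarz and Young inequalities,
$$2\rho\langle w_t-D_t,\hat\gamma_t\rangle\le\|w_t\|_\eta^2+\tfrac12\|D_t\|_\eta^2+3\rho^2\Gamma_t^2 .$$
Combine these bounds with (8), divide by $2\rho$, and use $\rho\le1/4$. We obtain
$$\langle D_t,\hat\gamma_t\rangle\ge\Phi_{t+1}-\Phi_t+b_t\|D_t\|_\eta^2-C_K\mathcal E^2b_t.\tag{10}$$

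**Step 4: The bias.** For $\sigma\in E$,
$$\mathbb E_t\hat y_t(\sigma)=y_t(\sigma)\,p[h_\sigma]/\hat p[h_\sigma].$$
The ratio lies in $[c,K]$, so $c\bar b_t\le\mathbb E_tb_t\le K\bar b_t$. For good $\sigma$, the ratio is within $C_K\mathcal E\sqrt{\eta_\sigma}$ of $1$, by (6).

Consider the contributions to $\mathbb E_t\hat\gamma_{t,k}-\gamma_{t,k}$.

- By Lemma B.1, a good $\sigma\in E^\star$ contributes at most $C_K\mathcal E\sqrt{\eta_\sigma}\,y_t(\sigma)$ in absolute value. It contributes only if $\eta_k\le\eta_\sigma$, and then $|D_{t,k}|\le\sqrt{\eta_\sigma}\,\|D_t\|_\eta$.
- The bad sequences contribute at most $C_K\chi_t$. For these we use $|D_{t,k}|\le4nK+\delta$.

Therefore
$$|\langle D_t,\mathbb E_t\hat\gamma_t-\gamma_t\rangle|\le C_K\mathcal E\|D_t\|_\eta\bar b_t+C_K\chi_t .$$
Take $\mathbb E_t$ in (10). By Young's inequality, the term $c\bar b_t\|D_t\|_\eta^2$ absorbs the first part of this bias, at an additional cost of $C_K\mathcal E^2\bar b_t$. So there is a number $\Lambda$ of the form $C_K$, independent of $a$, such that
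$$\langle D_t,\gamma_t\rangle\ge\mathbb E_t\Phi_{t+1}-\Phi_t-\Lambda\mathcal E^2\bar b_t-C_K\chi_t.\tag{11}$$

**Step 5: The comparator.** Take $a_s=\Lambda\mathcal E^2\eta_\star/\alpha_{\star s}$, and $a_k=0$ for $k\ne s$. This choice is admissible for large $T$, because
$$\|a\|_\eta\le C\Lambda\mathcal E\cdot\mathcal E\sqrt{\eta_\star}\le C\mu^C\delta\,\mathcal E\le\mathcal E .$$
For good $\sigma\in E$, we have $\alpha_{\sigma s}=0$ unless $\eta_\star\le\eta_\sigma$. Hence
$$\langle a,\gamma_t\rangle\ge\Lambda\mathcal E^2\eta_\star-C_K\mathcal E^2\sum_{\sigma\in E}y_t(\sigma)\eta_\sigma .$$
Add this to (11). The first term cancels the contribution of $\star$ to $\Lambda\mathcal E^2\bar b_t$. With (9), we obtain
$$r_t\le\Phi_t-\mathbb E_t\Phi_{t+1}+C_K\mathcal E^2\sum_{\sigma\in E}y_t(\sigma)\eta_\sigma+C_K\chi_t.\tag{12}$$

**Step 6: Summation.** If $h$ is relevant to $\sigma$, its conditional probability of being visited is
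$$\pi_t(h):=x_t[h]y_t[h]p[h]\ge c\,y_t(\sigma)/K .$$
Every $\eta_\sigma$ equals $\eta_h$ for some relevant $h$, and every bad sequence has a bad relevant node. Thus
$$\sum_{\sigma\in E}y_t(\sigma)\eta_\sigma\le C_K\sum_{h\notin W}\eta_h\pi_t(h),\qquad\chi_t\le C_K\sum_{h\text{ bad}}\pi_t(h).$$
Whether round $t$ belongs to the epoch is determined before that round. We may therefore sum (12) over the epoch and take expectations. The potential terms telescope to at most the initial value $C_K\mathcal E^2$, and $\mathbb E\sum_t\pi_t(h)=\mathbb E\nu_h$. This proves the lemma. ∎

## E Proof of Proposition 7.1

Here $x_t$ denotes the probability of playing $i=1$. The opponent draws $j_t\in\{\pm1\}$ independently of the card, with mean $m_t$, and plays $b=j_t\omega$. The expected regret of the round is $\frac14(\vartheta-x_t)m_t$.

**(a)** Take $m_t=\vartheta-x_t$, so that the regret of the round is $\frac14(x_t-\vartheta)^2$. Since $|m_t|\le2/3$, observing $j_t$ gives conditional Fisher information at most $9/5$ about $\vartheta$. The payoff gives at most $9/32$, and the card and the learner's action give none. The first $t-1$ rounds thus give at most $3(t-1)$.

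Draw $\vartheta$ from the density $6\cos^2(3\pi(\vartheta-\frac12))$ on $[1/3,2/3]$, whose Fisher information is $36\pi^2$. For a smooth model and a prior vanishing at the endpoints, the van Trees inequality (Gill and Levit, 1995) bounds the mean squared error below by the reciprocal of the prior information plus the expected data information. Therefore
$$\mathbb E(x_t-\vartheta)^2\ge\frac1{3(t-1)+36\pi^2}.$$
Summing over $t$, the average regret under the prior is at least $\frac1{12}\log(1+T/(12\pi^2))$. Since $12\pi^2<120$, the claim follows.

**(b)** Take $m_t=\mathrm{sign}(\vartheta-x_t)/\sqrt T$. Then
$$R(T)=\frac{\mathbb ES_\vartheta}{4\sqrt T},\qquad S_\vartheta=\sum_t|x_t-\vartheta| .$$
The public action $b$ is uniform and independent of $j_t$. Given the learner's past and both actions, the payoff is Bernoulli with mean within $1/(6\sqrt T)$ of $1/2$.

Let $P_\vartheta$ be the law of the learner's observations and internal randomness. Let $P_0$ be the corresponding law when $b$ and the payoff are independent fair coins. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+\varepsilon)\,\|\,\mathrm{Ber}(\frac12))\le4\varepsilon^2$, so the chain rule gives $\mathrm{KL}(P_\vartheta\|P_0)\le1/9$. By Pinsker's inequality, their total variation distance is below $1/4$.

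On every trajectory, $S_{1/3}+S_{2/3}\ge T/3$. So $P_0(S_\vartheta\ge T/6)\ge1/2$ for some $\vartheta\in\{1/3,2/3\}$. For this $\vartheta$, we have $P_\vartheta(S_\vartheta\ge T/6)\ge1/4$, and hence $R(T)\ge\sqrt T/96$. ∎
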